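# Interval Semidefinite Optimization Problems below the Vertex Enumeration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Calafiore and Dabbene reduced a semidefinite program with $n\times n$ interval coefficient matrices to $2^{n-1}$ vertex constraints of order $n$. We improve this result in two ways, with no structural assumption on the matrices. First, using $O(2^n)$ further scalar variables, we give an equivalent program whose matrix inequalities have total order less than $3.35\cdot 2^{n-1}$, instead of $n2^{n-1}$. Second, for rational data of binary length $\ell$, we decide robust feasibility of a given design exactly in deterministic time $2^{n-\kappa n^{1/3}}\ell^{O(1)}$, where $\kappa>0$ is an absolute constant. If the feasible set is restricted to a given box and contains a ball of given radius, the same time suffices to find a robustly feasible $\varepsilon$-optimal design, together with polynomially many vertices that certify its near-optimality. The feasibility test extends to linearly transformed interval uncertainty.

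**Keywords** Semidefinite optimization · Interval matrices · Vertex results · Exact algorithms

## 1 Introduction

A semidefinite program (SDP) minimizes $c^\top x$ over the vectors $x\in\mathbb R^m$ that satisfy a linear matrix inequality (LMI)

$$F_0+\sum_{k=1}^m x_kF_k\preceq0,$$

with symmetric $n\times n$ coefficients. When each entry of each $F_k$ is known only up to an interval, a robust design must satisfy the inequality for all admissible values.

Calafiore and Dabbene [1, Theorem 2.1] showed that this requirement is equivalent to $2^{n-1}$ vertex LMIs of order $n$, once $m$ slack variables are added. No vertex can be deleted from their list in general (Remark 2.1). In this paper we show that the cost of the list can nevertheless be reduced.

In Sect. 2.2 we let the vertices share their Schur complements. This gives an equivalent SDP whose total order, that is, the sum of the orders of its LMIs, is less than $3.35\cdot2^{n-1}$. The factor $n$ is thus replaced by a constant, at the price of $O(2^n)$ slack variables.

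In Sect. 2.3 we obtain a larger asymptotic gain. For rational data of length polynomial in $n$, we test all the vertex conditions exactly in time $2^{n-\Omega(n^{1/3})}$, which is superpolynomially less than the number of vertices. Under the usual assumptions of the ellipsoid method, the same bound holds for solving the design problem to a prescribed accuracy. Section 3 extends the test to linearly transformed uncertainty, and Sect. 4 compares the sizes of the two formulations.

### 1.1 Related Literature

The $2^{n-1}$ vertex matrices go back to Hertz [2] and Rohn [3]. They were carried over to design problems in [1], following Alamo et al. [4]; see Hladík [5] for parametric versions. Even testing a single interval matrix is NP-hard [6], and the polynomial-size conditions of [7] are conservative. We know of no earlier exact formulation of total order $O(2^n)$ for general interval LMIs, and of no earlier exact test with a superpolynomial worst-case saving over $2^n$.

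When the matrix of interval radii has rank one, the test reduces to maximizing a quadratic form in signs. For that problem, with suitably bounded integer weights, triangle algorithms give exponential savings [8, 9]. They rely on the objective being a sum of pairwise terms, which an extreme eigenvalue is not.

Several of our tools are borrowed. Sharing Schur complements along a tree is the idea of the $O(2^n)$ P-matrix test of Tsatsomeros and Li [10]. Splitting an LMI by slack matrices is classical for sparse matrices [11], and the last level of our tree is a form of Petersen's lemma [12]. Reducing a problem to many small instances, and handling them by tables modulo small primes, is Björklund's method for the permanent [13]; Kedlaya and Umans [14] use such tables for polynomial evaluation. Locating a point by first testing a sample of the constraints is familiar from Meiser [15].

Those modular methods compute sums, whereas we must detect one negative value among many values of very different magnitudes. Lemma 2.3, which does this, is the main new step.

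### 1.2 Notations

The symbols $\le$ and $|\cdot|$ are meant entrywise, and $\preceq$ is the semidefinite order on the space $\mathbb S^n$ of symmetric matrices. The pseudoinverse of $A$ is $A^\dagger$. For $n\ge2$, we set

$$\mathcal V_n\doteq\{\operatorname{diag}(1,s):\ s\in\{\pm1\}^{n-1}\}.$$

Running times refer to a deterministic random-access machine with logarithmic cost. The binary length of a rational input is denoted by $\ell$, and constants hidden in $O(\cdot)$ are absolute. We use freely that exact Gaussian elimination takes polynomial time. In particular, it tests semidefiniteness and returns a rational violating vector when there is one.

## 2 Interval SDPs

Let $\bar F_k,B_k\in\mathbb S^n$ be given, with $B_k\ge0$ for $k=0,\dots,m$. The robust constraint is

$$\bar F_0+\Delta_0+\sum_{k=1}^m x_k(\bar F_k+\Delta_k)\preceq0\qquad\text{for all }\Delta_k\in\mathbb S^n\text{ with }|\Delta_k|\le B_k. \tag{1}$$

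We study the two problems posed in [1].

**Problem 2.1** (Robust Feasibility) Decide whether a given $x$ satisfies (1).

**Problem 2.2** (Robust Optimization) Minimize $c^\top x$ subject to (1).

### 2.1 The Vertex Approach

Write $\bar F(x)\doteq\bar F_0+\sum_kx_k\bar F_k$ and $B(\xi)\doteq B_0+\sum_k\xi_kB_k$. The result to be improved is the following.

**Lemma 2.1** ([1, Corollary 2.1 and Theorem 2.1]) *A vector $x$ satisfies (1) if and only if, for some $\xi\in\mathbb R^m$,*

$$-\xi\le x\le\xi,\qquad \bar F(x)+SB(\xi)S\preceq0\quad\forall S\in\mathcal V_n. \tag{2}$$

*In that case one may take $\xi=|x|$.*

*Remark 2.1* (All Vertices Are Needed) Let $B_0$ be the all-ones matrix, let $B_k=0$ for $k\ge1$, and let $X=-\bar F(x)$ range over $\mathbb S^n$. The vertex constraints read $X\succeq ss^\top$, with $s\in\{\pm1\}^n$. The largest eigenvalue of $ss^\top+uu^\top$ is $n+|s^\top u|$ for sign vectors $s,u$. Hence, at $X=2nI-ss^\top$, the constraint for $\pm s$ is active and all the others are strict. Subtracting a small multiple of $I$ violates that constraint alone. An improvement must therefore change the constraints or adapt the vertices to the instance.

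### 2.2 An Exact Reformulation of Reduced Size

Call a symmetric matrix $H$ *paired* if its rows consist of some *common* rows, listed first, followed by $t$ pairs of rows labeled $(i,+1)$ and $(i,-1)$. For $y\in\{\pm1\}^j$ with $j\le t$, let $H[y]$ be the principal submatrix that keeps, from each of the first $j$ pairs, only the row whose sign is prescribed by $y$. These $j$ rows become common, so $H[y]$ is paired with $t-j$ pairs.

We call $H$ *admissible* if $H[s]\succeq0$ for every $s\in\{\pm1\}^t$. For any fixed $j$, this holds if and only if $H[y]$ is admissible for every $y\in\{\pm1\}^j$. Let $\mathcal K_t\subset\mathbb S^{2t}$ be the set of admissible matrices with $t$ pairs and no common rows.

All the vertex matrices are contained in one paired matrix $W(x,\xi)$. Its common row is $(1,+1)$, its pairs are $(i,\pm1)$ for $i=2,\dots,n$, and its entries are

$$[W(x,\xi)]_{(i,\sigma),(j,\tau)}\doteq-[\bar F(x)]_{ij}-\sigma\tau[B(\xi)]_{ij}.$$

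This matrix is affine in $(x,\xi)$, and

$$W(x,\xi)[s]=-\bar F(x)-SB(\xi)S,\qquad S=\operatorname{diag}(1,s). \tag{3}$$

Thus the LMIs in (2) say exactly that $W(x,\xi)$ is admissible. The next lemma eliminates common rows.

**Lemma 2.2** *Let $H=\begin{bmatrix}A&G\\G^\top&E\end{bmatrix}$ be paired, with common block $A$ and $t\ge1$ pairs. The following are equivalent:*

(i) *$H$ is admissible;*

(ii) *$A\succeq0$, $\operatorname{range}G\subseteq\operatorname{range}A$, and $E-G^\top A^\dagger G\in\mathcal K_t$;*

(iii) *$H\succeq\operatorname{diag}(0,Z)$ for some $Z\in\mathcal K_t$.*

*Moreover, under the first two conditions of* (ii), *$H[s]\succeq0$ if and only if $(E-G^\top A^\dagger G)[s]\succeq0$.*

*Proof* By the generalized Schur criterion [16], $H[s]\succeq0$ if and only if $A\succeq0$, the columns of $G$ selected by $s$ lie in the range of $A$, and $(E-G^\top A^\dagger G)[s]\succeq0$. Every column of $G$ is selected by some $s$. This proves the last assertion and the equivalence of (i) and (ii).

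Under (ii), take $Z=E-G^\top A^\dagger G$. Then $H-\operatorname{diag}(0,Z)$ has zero Schur complement, so the same criterion gives (iii). Finally, (iii) implies $H[s]\succeq\operatorname{diag}(0,Z[s])\succeq0$ for every $s$. □

We apply the lemma three signs at a time. Call *levels* the integers $r\in\{1,4,7,\dots\}$ with $r\le n-1$, and let $r^*$ be the largest one. For each level $r$ and each $y\in\{\pm1\}^{n-1-r}$, introduce a slack matrix $Z_y\in\mathbb S^{2r}$, viewed as paired with no common rows. The word $y$ is empty when $r=n-1$.

**Theorem 2.1** (Robust Optimization with Reduced Total Order) *For $n\ge2$, Problem 2.2 is equivalent to the following SDP in $x$, $\xi$ and the $Z_y$:*

$$\min\ c^\top x\quad\text{s.t.}\quad-\xi\le x\le\xi, \tag{4a}$$

$$W(x,\xi)[y]\succeq\operatorname{diag}(0,Z_y)\qquad\text{for } Z_y\text{ of level }r^*, \tag{4b}$$

$$Z_y[w]\succeq\operatorname{diag}(0,Z_{(y,w)})\qquad\text{for } Z_y\text{ of level }r>1,\ \ w\in\{\pm1\}^3, \tag{4c}$$

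$$Z_y\text{ has zero diagonal}\qquad\text{for } Z_y\text{ of level }1. \tag{4d}$$

*The feasible vectors $x$ are the same in both problems. There are fewer than $\frac47\,2^{n-1}$ LMIs in (4b) and (4c), their total order is less than $\frac{164}{49}\,2^{n-1}<3.35\cdot2^{n-1}$, and at most four of them involve $x$ or $\xi$.*

*Proof* By Lemma 2.1 and (3), it suffices to show that (4b)–(4d) are solvable exactly when $W=W(x,\xi)$ is admissible.

Suppose that $W$ is admissible. Lemma 2.2, applied to each $W[y]$, gives matrices $Z_y\in\mathcal K_{r^*}$ satisfying (4b). If $Z_y\in\mathcal K_r$ with $r>1$, then each $Z_y[w]$ is admissible, and the lemma gives $Z_{(y,w)}\in\mathcal K_{r-3}$ satisfying (4c). We continue down to level 1. A matrix in $\mathcal K_1$ has nonnegative diagonal. Setting that diagonal to zero decreases the matrix in the order $\preceq$, so it preserves the constraints and gives (4d).

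Conversely, (4d) puts the matrices of level 1 in $\mathcal K_1$. By (4c), Lemma 2.2 and induction, every matrix of level $r$ lies in $\mathcal K_r$. Then (4b) shows that every $W[y]$, and hence $W$, is admissible.

Each slack matrix occurs on the right side of exactly one LMI. For a matrix of level $r$, this LMI has order $2r+3$ in (4c), and order $n+r^*\le2r^*+3$ in (4b). There are $2^{n-1-r}$ matrices of level $r=3j+1$, and

$$\sum_{j\ge0}2^{-3j-1}=\frac47,\qquad\sum_{j\ge0}(6j+5)\,2^{-3j-1}=\frac{164}{49}.$$

Finally, (4b) consists of $2^{n-1-r^*}\le4$ LMIs. □

*Remark 2.2* (Size) Since $\sum_{j\ge0}(6j+5)^2\,2^{-3j-1}<23$, the LMIs in (4) have fewer than $23\cdot2^{n-1}$ entries in all, against $n^22^{n-1}$ in (2). The same sum shows that the $Z_y$ contain $O(2^n)$ scalar variables.

### 2.3 A Result with Adaptive Vertex Set

Fixing all but $r$ signs and applying Lemma 2.2 leaves a long list of small matrices, each of which must pass the same $2^r$ tests. We shall process such a list at an average cost of about $2^{r/2}$ per matrix.

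The idea is to remember the approximate values that the test polynomials took at earlier points. Relative to remembered values, many inequalities can be verified by evaluating one polynomial, and this can be done by table lookup.

We use Warren's bound [17], in the form that allows zero signs [18]: if $s\ge d$, then $s$ real polynomials of degree at most $D$ in $d$ variables realize at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$.

**Lemma 2.3** (Simultaneous Sign Tests) *Let $\beta,M\ge2$ and $d\ge1$ be integers with $d\le\beta$ and $M\le2^\beta$. Let $f_1,\dots,f_M\in\mathbb Z[z_1,\dots,z_d]$ have degree at most $\beta$. Assume that $f_i(z)$ can be computed from $i$ and $z\in\mathbb Z^d$ in time polynomial in $\beta$ and the length of $z$.*

*Consider $N$ input points $z\in\mathbb Z^d$, each satisfying $\|z\|_\infty\le2^\beta$ and $|f_i(z)|\le2^\beta$ for all $i$. One can find an input point $z$ and an index $i$ with $f_i(z)<0$, or conclude that there are none, in time*

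$$N\sqrt M\,\beta^{O(1)}+(M\beta)^{O(d)}. \tag{5}$$

*Proof* We describe the stored information first, and then the algorithm.

*Step 1: profiles.* The *label* of an integer $u\le2^\beta$ is $-1$ if $u<0$, is $0$ if $u=0$, and otherwise is the least of $1,2,4,\dots,2^\beta$ that is at least $u$. The *profile* $\pi(z)$ is the vector of labels of $f_1(z),\dots,f_M(z)$.

The profile is determined by the signs of the $M(\beta+2)$ polynomials $f_i-b$, with $b\in\{0,1,2,4,\dots,2^\beta\}$. By Warren's bound, the number of profiles is at most some $T=(M\beta)^{O(d)}$. Note that $\log T=\beta^{O(1)}$.

The algorithm maintains a set $\mathcal A$ of profiles with no entry $-1$. Initially $\mathcal A$ is empty.

*Step 2: group tests.* For a label $b\ge0$, put

$$\phi(b,u)\doteq\begin{cases}u,&b=0,\\1-u/b,&b>0.\end{cases}$$

If the integer $u$ has label $b$, then $|\phi(b,u)|<1/2$. If $u<0$, then $|\phi(b,u)|\ge1$. For $a\in\mathcal A$ and $I\subseteq\{1,\dots,M\}$, define

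$$g_{a,I}(z)\doteq\sum_{i\in I}\phi\big(a_i,f_i(z)\big)^{2\beta}.$$

Since $M4^{-\beta}<1$, we have

$$\pi(z)\text{ agrees with }a\text{ on }I\ \Longrightarrow\ g_{a,I}(z)<1, \tag{6}$$

$$f_i(z)<0\text{ for some }i\in I\ \Longrightarrow\ g_{a,I}(z)\ge1. \tag{7}$$

Fix a balanced binary tree with leaves $1,\dots,M$ and depth $h=\lceil\log_2M\rceil$. We identify each node with its set $I$ of leaves.

*Step 3: tables.* Every nonzero $a_i$ divides $2^\beta$, so $\hat g_{a,I}\doteq2^{2\beta^2}g_{a,I}$ is a polynomial with integer coefficients. At an input point, $|2^\beta\phi(a_i,f_i(z))|\le2^{2\beta+1}$, and therefore

$$0\le\hat g_{a,I}(z)\le2^{4\beta^2+3\beta}<2^{6\beta^2}.$$

This value is determined by its residues modulo the first $6\beta^2$ primes, each of which is at most $\beta^{O(1)}$.

For each such prime $P$ and each node $I$, we tabulate $\hat g_{a,I}\bmod P$ on $\{0,\dots,P-1\}^d$. Building these tables takes time $(M\beta)^{O(d)}$ for each $a\in\mathcal A$. Afterwards, $g_{a,I}(z)$ is obtained exactly in time $\beta^{O(1)}$ at any input point. One reduces $z$ modulo each prime, reads the tables, and applies the Chinese remainder theorem.

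*Step 4: a distinguishing set.* Call two members of $\mathcal A$ *far* if they differ in more than $\sqrt M$ positions. We maintain a set $J$ of positions such that every far pair differs somewhere on $J$.

For any collection of far pairs, averaging shows that some position distinguishes at least a fraction $M^{-1/2}$ of them. There are at most $T^2$ pairs, so repeated greedy choice gives

$$|J|\le2+2\sqrt M\ln T\le\sqrt M\,\beta^{O(1)}.$$

We keep $\mathcal A$ sorted by restriction to $J$. Recomputing $J$ and this ordering takes time $(M\beta)^{O(d)}$.

*Step 5: the algorithm.* Each input point $z$ is processed as follows. The algorithm stops as soon as it computes a negative value $f_i(z)$.

1. Compute $f_i(z)$ for $i\in J$. By binary search, look for $a\in\mathcal A$ that agrees with $\pi(z)$ on $J$.
2. If such an $a$ is found, explore the tree from its root. At an internal node $I$, visit the two children if and only if $g_{a,I}(z)\ge1$. At a leaf $i$, compute $f_i(z)$. Abandon the exploration if it requires more than $1+2h\sqrt M$ visits.
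3. If no $a$ was found, or the exploration was abandoned, compute all $M$ values. If none is negative, insert $\pi(z)$ into $\mathcal A$, build its tables, and recompute $J$ and the ordering.

By (7), a completed exploration cannot miss a negative value. Instruction 3 checks every index directly. Hence the algorithm is correct.

Instructions 1 and 2 cost $\sqrt M\beta^{O(1)}$ per point. To bound the use of instruction 3, suppose that $\pi(z)$ already belongs to $\mathcal A$. Then instruction 1 finds some $a$. By the choice of $J$, this $a$ differs from $\pi(z)$ in at most $\sqrt M$ positions. By (6), every node whose children are visited is a proper ancestor of one of these positions. There are at most $h\sqrt M$ such nodes, so the exploration is not abandoned.

Consequently, instruction 3 is executed only for profiles not yet stored, hence at most $T$ times. Each execution costs $(M\beta)^{O(d)}$, which proves (5). □

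**Lemma 2.4** *There is an absolute constant $\kappa>0$ with the following property. Given a rational paired matrix $H$ with $t$ pairs, one can confirm that it is admissible, or find $s$ with $H[s]\not\succeq0$, in time $2^{t-\kappa t^{1/3}}\ell^{O(1)}$.*

*Proof* Let $\delta\in(0,1]$ be a constant to be fixed below, and put $\kappa=\delta/2$ and $r=\lfloor\delta t^{1/3}\rfloor$. If $r=0$, then $t$ is bounded and we enumerate all $s$. We also enumerate if $\log_2\ell>t^{1/3}$, since then $2^t\le2^{t-t^{1/3}}\ell$. Assume from now on that $r\ge1$ and $\log_2\ell\le t^{1/3}$.

For each $y\in\{\pm1\}^{t-r}$, partition $H[y]$ as in Lemma 2.2. If $A\not\succeq0$, any extension of $y$ is a violating $s$. If a column of $G$ lies outside the range of $A$, any extension selecting that column is violating.

Otherwise, compute $E-G^\top A^\dagger G$ and multiply it by a positive common denominator. This takes time $\ell^{O(1)}$ and gives an integer matrix $Z_y\in\mathbb S^{2r}$, with entries of $\ell^{O(1)}$ bits, such that

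$$H[(y,w)]\succeq0\iff Z_y[w]\succeq0,\qquad w\in\{\pm1\}^r.$$

For $1\le j\le r$, let $f_{w,j}(Z)$ be the sum of the principal minors of order $j$ of $Z[w]$. Up to sign, these are coefficients of the characteristic polynomial, so they can be computed in polynomial time. Also, $Z[w]\succeq0$ if and only if $f_{w,j}(Z)\ge0$ for all $j$.

Apply Lemma 2.3 to these polynomials and to the points $Z_y$, with

$$N=2^{t-r},\qquad M=r2^r,\qquad d=r(2r+1),\qquad\beta=\ell^{O(1)}.$$

A negative value $f_{w,j}(Z_y)$ gives the violating vector $s=(y,w)$. If there is none, $H$ is admissible.

The first term of (5), together with the cost of forming the $Z_y$, is at most $2^{t-r/2}\ell^{O(1)}$. For the second term, we have $d\le3\delta^2t^{2/3}$ and $\log_2(M\beta)=O(t^{1/3})$, uniformly in $\delta\le1$. That term is therefore at most $2^{C\delta^2t}$, with $C$ absolute. Choose $\delta$ so that $C\delta^2\le1/2$. Both terms are then within the stated bound. □

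Applying Lemma 2.4 to $W(x,|x|)$, and using Lemma 2.1 and (3), settles Problem 2.1.

**Corollary 2.1** (Robust Feasibility) *For rational data and rational $x$, Problem 2.1 can be decided exactly in time $2^{n-\kappa n^{1/3}}\ell^{O(1)}$. If $x$ is infeasible, the algorithm returns $S\in\mathcal V_n$ with $\bar F(x)+SB(|x|)S\not\preceq0$.*

We turn to the design problem. Given $\rho>0$, let $\mathcal X$ be the set of $x\in[-\rho,\rho]^m$ satisfying (1). For $\mathcal V\subseteq\mathcal V_n$, define

$$\gamma(\mathcal V)\doteq\inf\big\{c^\top x:\ \|x\|_\infty\le\rho,\ \ -\xi\le x\le\xi,\ \ \bar F(x)+SB(\xi)S\preceq0\ \ \forall S\in\mathcal V\big\}.$$

By Lemma 2.1, $\gamma(\mathcal V_n)$ is the robust optimal value on $\mathcal X$.

**Theorem 2.2** (Robust Optimization with Adaptive Vertex Set) *Let the data of Problem 2.2 and the numbers $\rho,\rho_0,\varepsilon>0$ be rational, with total binary length $\ell$. Assume that $\mathcal X$ contains a ball of radius $\rho_0$, whose center need not be known. In time*

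$$2^{\,n-\kappa n^{1/3}}\,\ell^{O(1)}$$

*one can compute a rational $\hat x\in\mathcal X$ and a set $\mathcal V\subseteq\mathcal V_n$ of cardinality at most $\ell^{O(1)}$ such that*

$$c^\top\hat x-\varepsilon\le\gamma(\mathcal V)\le\gamma(\mathcal V_n)\le c^\top\hat x. \tag{8}$$

*Proof* We use the ellipsoid method in the following standard form, obtained from [19, Theorem 3.2.1] by bisection on the objective value. Let $\mathcal C\subseteq[-\rho,\rho]^m$ be closed and convex, and let it contain a ball of radius $\rho_0$. Suppose that an oracle either confirms that a rational query lies in $\mathcal C$, or returns a rational linear inequality that holds on $\mathcal C$ and fails at the query. Then a deterministic algorithm returns a confirmed point $\hat x$ with $c^\top\hat x\le\min_{\mathcal C}c^\top x+\varepsilon$. The number and length of its queries are $\ell^{O(1)}$. Its remaining work is polynomial in $\ell$ and the length of the answers.

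We build such an oracle for $\mathcal X$, starting with $\mathcal V=\emptyset$. A query $x'$ outside the box is answered by a box inequality. Otherwise we apply Corollary 2.1. If $x'$ is infeasible, we obtain $S'$, and then a rational vector $v$ of polynomial length, with

$$0<v^\top\big(\bar F(x')+S'B(|x'|)S'\big)v\le v^\top\bar F(x')v+|v|^\top B(|x'|)|v|.$$

Choose $S\in\mathcal V_n$ with $Sv=\pm|v|$, and add it to $\mathcal V$. Choose signs $\sigma_k$ with $\sigma_kx'_k=|x'_k|$, and return the inequality

$$v^\top\bar F(x)v+|v|^\top B_0|v|+\sum_{k=1}^m\sigma_kx_k\,|v|^\top B_k|v|\le0. \tag{9}$$

It fails at $x'$. On the other hand, if $\xi\ge|x|$, then its left side is at most $v^\top(\bar F(x)+SB(\xi)S)v$, because $|v|^\top B_k|v|\ge0$. Thus (9) holds at every feasible point of the program defining $\gamma(\mathcal V)$, and in particular on $\mathcal X$.

The bounds on the running time and on the cardinality of $\mathcal V$ follow, as do the last two inequalities of (8).

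For the first inequality, let $\mathcal C$ be the polytope defined by the box and all the returned inequalities. Since $\mathcal X\subseteq\mathcal C$, every answer given during the run is also a correct answer for $\mathcal C$. The guarantee of the ellipsoid method therefore applies to $\mathcal C$, and gives

$$c^\top\hat x-\varepsilon\le\min_{\mathcal C}c^\top x\le\gamma(\mathcal V).\qquad\square$$

*Remark 2.3* (P-Matrices) The same argument decides in time $2^{n-\kappa n^{1/3}}\ell^{O(1)}$, possibly with a smaller $\kappa$, whether all principal minors of a rational $n\times n$ matrix $A$ are positive. For each $Y\subseteq\{1,\dots,n-r\}$, check that $\det A_{YY}>0$. Form the Schur complement of $A_{YY}$ on the last $r$ indices, and scale it by a positive integer to an integer matrix $Z$. Then apply Lemma 2.3 to the $2^r$ polynomials $\det Z_{II}-1$, with $d=r^2$. This improves asymptotically on the $O(2^n)$ test of [10] for data of polynomial length.

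## 3 SDPs with Linearly Transformed Interval Uncertainty

Let $L\in\mathbb R^{n\times p}$, let $R(x)\in\mathbb R^{q\times n}$ be affine in $x$, and let $B\in\mathbb R^{p\times q}$ be nonnegative. Consider the constraint

$$\bar F(x)+L\Delta R(x)+R^\top(x)\Delta^\top L^\top\preceq0\qquad\text{for all }|\Delta|\le B. \tag{10}$$

By [1, Theorem 3.1], it is necessary and sufficient to check $\Delta=S_LBS_R$ for all diagonal sign matrices $S_L,S_R$. This amounts to $2^{p+q-1}$ vertex conditions, whose enumeration can also be avoided.

**Theorem 3.1** *For rational data and rational $x$, condition (10) can be decided exactly in time $2^{p+q-\kappa(p+q)^{1/3}}\ell^{O(1)}$.*

*Proof* Put $\mu=1+\sum_{i,j}B_{ij}$ and

$$G=\begin{bmatrix}L^\top\\R(x)\end{bmatrix},\qquad Q=\begin{bmatrix}\mu I&B\\B^\top&\mu I\end{bmatrix}\succ0,\qquad S=\operatorname{diag}(S_L,S_R).$$

The vertex matrix for $(S_L,S_R)$ equals $\bar F(x)-\mu G^\top G+G^\top SQSG$. It is negative semidefinite if and only if

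$$\begin{bmatrix}\mu G^\top G-\bar F(x)&G^\top S\\SG&Q^{-1}\end{bmatrix}\succeq0. \tag{11}$$

Define a paired matrix $H$ with $n$ common rows and $p+q$ pairs as follows. Its common block is $\mu G^\top G-\bar F(x)$. Its entry in row $(i,\sigma)$ and common column $j$ is $\sigma G_{ij}$. Its entry in row $(i,\sigma)$ and column $(i',\tau)$ is $[Q^{-1}]_{ii'}$.

The matrices in (11) are exactly the submatrices $H[s]$. Since $H$ is computed in polynomial time, Lemma 2.4 gives the result. □

## 4 Numerical Example

The eigenvalue minimization example of [1, Sect. 4] has $n=5$ and is solved there with 16 LMIs of order 5. Program (4) uses one LMI of order 9 and eight of order 5, and only the first contains the problem data.

The table gives exact counts for this and two larger dimensions. It omits the $2m$ scalar inequalities that the two formulations share.

| $n$ | LMIs in (2) | LMIs in (4) | Total order of (2) | Total order of (4) |
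|---|---|---|---|---|
| 5 | 16 | 9 | 80 | 49 |
| 10 | 512 | 292 | 5,120 | 1,700 |
| 20 | 524,288 | 299,593 | 10,485,760 | 1,754,751 |

These figures measure the size of the formulations. No solver timings are claimed.

## 5 Conclusions

Every interval SDP has an exact formulation of total order less than $3.35\cdot2^{n-1}$, with $O(2^n)$ slack variables. For rational data, robust feasibility can be decided in time $2^{n-\kappa n^{1/3}}\ell^{O(1)}$. Given an enclosing box and an inner radius, the same bound holds for finding a robustly feasible $\varepsilon$-optimal design and a certifying vertex set of polynomial cardinality.

The algorithmic gain is asymptotic, and the tables may require exponential memory. Neither result lowers the base 2 of the exponential. We leave open whether general interval LMIs can be tested exactly in time $b^n\ell^{O(1)}$ for some $b<2$.
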